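\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{formulation}{Formulation}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\SC}{\mathcal{S}}
\DeclareMathOperator{\vect}{vect}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\sxc}{sxc}
\DeclareMathOperator{\Diag}{Diag}

\title{Semidefinite lifts of order $N^{4/3}$ for all weighted fusion penalties and graphic zonotopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A clustering penalty that compares $M$ pairs among $N$ variables is usually modelled with $2M$ linear inequalities. We prove that, for every set of pairs and all positive weights, these inequalities can be replaced exactly by one explicit linear matrix inequality of order $O(N+N^{2/3}M^{1/3})$. Hence every graphic zonotope on $N$ vertices, including every completion time polytope, has a semidefinite lift of order $O(N^{4/3})$. For suitable weights this is polynomially smaller than every linear lift. When matrix entries are fused along rows and columns, the order is at most $3N$, which is optimal up to a factor of three. The construction also gives polytopes with a semidefinite lift of order $r$ and $2^{\Omega(r\log r)}$ vertices.
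\end{abstract}

\section{Introduction}\label{sec:intro}

Our starting point is the log-determinant problem
\begin{equation}\label{primal}
\begin{split}
\min_{\bm X\in\bS^n}\ \ &\bm C\bullet\bm X-\mu\log\det\bm X+\rho\|\bm x\|_1+\sum_{ab\in E}w_{ab}|x_a-x_b|\\
\mbox{s.t.}\ \ &\bm x=\vect(\bm X),\quad \A(\bm X)=\bm b,\quad \bm X\succ\bm 0.
\end{split}
\end{equation}
Here $\mu,\rho>0$, the map $\A$ is linear, and $\vect(\bm X)$ lists the $N=n(n-1)/2$ entries above the diagonal. These entries are the vertices of a \emph{fusion graph} $G=(V,E)$, whose $M$ edges have weights $w_{ab}>0$. The complete graph with equal weights gives the model of Lin et al.~\cite{Lin} for Gaussian graphical models with hidden clusters. The local constancy penalty of Honorio et al.~\cite{Honorio} corresponds to another graph.

Fix a direction for each edge $e=ab$ and put $\bm d_e=\bm e_a-\bm e_b$. The last term of \eqref{primal} is $h(\bm x):=\sum_e w_e|\bm d_e^\top\bm x|$, the support function of the \emph{graphic zonotope}
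\begin{equation}\label{zonotope}
\SC(G,\bm w):=\Big\{\sum_{e\in E}w_ez_e\bm d_e\ \Big|\ \|\bm z\|_\infty\le1\Big\}.
\end{equation}
The penalty therefore enters the dual problem only through this set:
\begin{equation}\label{dual}
\begin{split}
\max_{\bm y,\bm v,\bm s}\ \ &\bm b^\top\bm y+\mu\log\det\big(\bm C-\A^\top(\bm y)+\vect^\top(\bm v+\bm s)\big)+n\mu-n\mu\log\mu\\
\mbox{s.t.}\ \ &\|\bm v\|_\infty\le\rho,\quad \bm s\in\SC(G,\bm w),
\end{split}
\end{equation}
where the argument of $\log\det$ must be positive definite.

For the complete graph, the box in \eqref{zonotope} has $\Theta(n^4)$ inequalities. Namchaisiri, Liu and Yamashita~\cite{NLY} identified this box as the bottleneck. They avoided it for equal weights, where one can project onto $\SC$ by sorting, and proposed more general penalties as future work. This raises a structural question. Is the box unavoidable once the symmetry of equal weights is lost?

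The same question has been studied in polyhedral combinatorics. For the complete graph with equal weights, $\SC$ is a permutahedron, and Goemans~\cite{Goemans} showed that its smallest linear lift has size $\Theta(N\log N)$. His construction and its extension by Kaibel and Pashkovich~\cite{KP} rely on reflection symmetries. For weights $w_{ab}=p_ap_b$, the set is affinely equivalent to the completion time polytope of single-machine scheduling \cite{Brugger,KP}. Brugger~\cite{Brugger} noted that no linear lift smaller than the box was known in general, even for this subclass. We are not aware of an earlier semidefinite lift of subquadratic order for it either. Semidefinite lifts are known to be polynomially smaller than linear ones for certain cyclic polytopes, by a result of Fawzi, Saunderson and Parrilo~\cite{FSP} that again uses a group action.

We show that semidefinite programming compresses the box with no symmetry at all. The results are the following.
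\begin{itemize}
\item For every graph and all weights, $\SC(G,\bm w)$ has an explicit semidefinite lift of order at most $9(N+N^{2/3}M^{1/3})=O(N^{4/3})$ (Theorem~\ref{thm:main}). This is the main result.
\item For fusion along rows and columns, the smallest order is between $N$ and $3N$, although $M=\Theta(N^{3/2})$ (Theorem~\ref{thm:rows}).
\item A permutahedron with $O(\sqrt N)$ distinct coordinate values has a lift of order $O(N)$ (Theorem~\ref{thm:perm}). Thus the logarithm of the number of vertices, which bounds the size of linear lifts from below, does not bound the order of semidefinite lifts of polytopes, even up to a constant factor.
\end{itemize}

Section~\ref{sec:form} presents the formulation and Section~\ref{sec:exact} proves that it is exact. Section~\ref{sec:order} bounds its order. Section~\ref{sec:lp} contains an auxiliary lower bound, which certifies that linear lifts cannot achieve these sizes. Section~\ref{sec:conc} lists what remains open.

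\subsection{Notation}

We write $\bS^r_+$ for the cone of positive semidefinite matrices of order $r$, and $\preceq$ for the associated ordering. A \emph{semidefinite lift of order $r$} of a polytope $P$ expresses $P$ as an affine image of the intersection of $\bS^r_+$ with an affine subspace. The least such $r$ is $\sxc(P)$, also called the positive semidefinite rank of $P$. Using $\R^r_+$ instead defines \emph{linear lifts of size $r$} and the extension complexity $\xc(P)$. Neither quantity increases under affine images or affine sections.

Graphs are simple and have at least one edge. Outside the model \eqref{primal}, $N=|V|$ is arbitrary. For $U\subseteq V$, let $\bm 1_U$ be its indicator vector, let $s(U)=\bm 1_U^\top\bm s$, and let $\delta(U)$ be the set of edges with exactly one end in $U$. Then $h(\bm 1_U)=\sum_{e\in\delta(U)}w_e$.

\section{A new semidefinite formulation}\label{sec:form}

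A polytope of dimension $d\ge1$ satisfies
\begin{equation}\label{dim}
\sxc(P)\ge d+1;
\end{equation}
see Gouveia, Robinson and Thomas~\cite{GRT}. So the box itself has no lift of order less than $M+1$. We will enlarge it to a convex set that has the same image in $\R^V$ and is described by a few matrix inequalities. These inequalities can then share most of their rows.

\begin{formulation}\label{form}
The input is $(G,\bm w)$ and a partition of $E$ into nonempty parts $E_1,\dots,E_J$.
\begin{description}
\item[Step 1.] Let $V_k$ be the set of ends of the edges in $E_k$, and let $R=\max_k|E_k|$. Give each edge a label $\ell(e)\in\{1,\dots,R\}$, so that edges of the same part have different labels.
\item[Step 2.] For $\bm z\in\R^E$, define $\bm B_k(\bm z)\in\R^{R\times V_k}$ as follows. For $e\in E_k$, row $\ell(e)$ is $\sqrt{w_e}\,z_e\bm d_e^\top$ restricted to $V_k$. All other rows are zero. Let $\bm L_k=\bm B_k(\bm 1)^\top\bm B_k(\bm 1)$, the weighted Laplacian of $(V_k,E_k)$.
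\item[Step 3.] With free matrix variables $\bm Y_{kl}\in\R^{V_k\times V_l}$ for $k<l$, impose
\begin{equation}\label{lmi}
\begin{pmatrix}
\bm I_R&\bm B_1(\bm z)&\bm B_2(\bm z)&\cdots&\bm B_J(\bm z)\\
\bm B_1(\bm z)^\top&\bm L_1&\bm Y_{12}&\cdots&\bm Y_{1J}\\
\bm B_2(\bm z)^\top&\bm Y_{12}^\top&\bm L_2&\cdots&\bm Y_{2J}\\
\vdots&\vdots&\vdots&\ddots&\vdots\\
\bm B_J(\bm z)^\top&\bm Y_{1J}^\top&\bm Y_{2J}^\top&\cdots&\bm L_J
\end{pmatrix}\succeq\bm 0,
\end{equation}
and output $\bm s=\sum_ew_ez_e\bm d_e$.
\end{description}
\end{formulation}

No bounds on the individual $z_e$ are imposed. The saving comes from the block $\bm I_R$, which serves all $J$ parts at once.

\begin{remark}[Origin of the ingredients]
Testing a Laplacian inequality on indicator vectors to compare cuts is standard in spectral sparsification \cite{ST}. Merging overlapping blocks through free entries is the matrix completion technique of Fukuda et al.~\cite{FKMN}, used in the opposite direction. Lee, Wei and de Wolf~\cite{LWW} obtained a square-root saving in the positive semidefinite rank of the inner product matrix by a related splitting of indices into blocks.
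\end{remark}

\section{Exactness Analysis}\label{sec:exact}

We first recall the cut description of $\SC(G,\bm w)$, a form of Gale's flow theorem~\cite{Gale}.

\begin{lemma}[Cut condition]\label{lem:cut}
If $s(V)=0$ and $s(U)\le h(\bm 1_U)$ for all $U\subseteq V$, then $\bm s\in\SC(G,\bm w)$.
\end{lemma}

\begin{proof}
Since $h$ is the support function of $\SC(G,\bm w)$, it suffices to show that $\bm s^\top\bm x\le h(\bm x)$ for all $\bm x$. Adding a multiple of $\bm 1$ to $\bm x$ changes neither side, so assume $\bm x\ge\bm 0$. With $U_\theta=\{a\mid x_a>\theta\}$,
\[
\bm s^\top\bm x=\int_0^\infty s(U_\theta)\,d\theta\le\int_0^\infty h(\bm 1_{U_\theta})\,d\theta=h(\bm x).\qedhere
\]
\end{proof}

The next lemma is the key step. A single comparison of Laplacians can replace all the constraints $z_e^2\le1$.

\begin{lemma}[Spectral relaxation of the box]\label{lem:spectral}
If $\bm z\in\R^E$ satisfies
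\begin{equation}\label{spectral}
\sum_{e\in E}w_ez_e^2\,\bm d_e\bm d_e^\top\preceq\sum_{e\in E}w_e\,\bm d_e\bm d_e^\top,
\end{equation}
then $\bm s=\sum_ew_ez_e\bm d_e$ belongs to $\SC(G,\bm w)$.
\end{lemma}

\begin{proof}
The number $|\bm d_e^\top\bm 1_U|$ is $1$ for $e\in\delta(U)$ and $0$ otherwise. Evaluating the quadratic forms in \eqref{spectral} at $\bm 1_U$ gives $\sum_{e\in\delta(U)}w_ez_e^2\le h(\bm 1_U)$. Hence
\[
s(U)\le\sum_{e\in\delta(U)}w_e|z_e|\le\sum_{e\in\delta(U)}w_e\frac{1+z_e^2}{2}\le h(\bm 1_U).
\]
Also $s(V)=0$, so Lemma~\ref{lem:cut} applies.
\end{proof}

Condition \eqref{spectral} is in general strictly weaker than $\|\bm z\|_\infty\le1$. On a triangle with unit weights it admits $\bm z=(\sqrt{3/2},0,0)$.

\begin{lemma}[Sharing the identity block]\label{lem:share}
Let $\bm B_1,\dots,\bm B_J$ be any matrices with $R$ rows, and let $\bm L_1,\dots,\bm L_J$ be symmetric matrices of matching orders. The blocks $\bm Y_{kl}$ can be chosen to satisfy \eqref{lmi} if and only if $\bm B_k^\top\bm B_k\preceq\bm L_k$ for every $k$.
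\end{lemma}

\begin{proof}
If \eqref{lmi} holds, its principal submatrix with diagonal blocks $\bm I_R$ and $\bm L_k$ is positive semidefinite. So is the Schur complement $\bm L_k-\bm B_k^\top\bm B_k$.

Conversely, take $\bm Y_{kl}=\bm B_k^\top\bm B_l$ and $\bm F=(\bm I_R\ \ \bm B_1\ \cdots\ \bm B_J)$. The matrix in \eqref{lmi} becomes
\[
\bm F^\top\bm F+\Diag\big(\bm 0,\ \bm L_1-\bm B_1^\top\bm B_1,\ \dots,\ \bm L_J-\bm B_J^\top\bm B_J\big)\succeq\bm 0.\qedhere
\]
\end{proof}

\begin{theorem}[Exactness]\label{thm:exact}
For every partition of $E$, the set of outputs of Formulation~\ref{form} is $\SC(G,\bm w)$. Consequently,
\begin{equation}\label{order}
\sxc(\SC(G,\bm w))\le\max_k|E_k|+\sum_{k=1}^J|V_k|.
\end{equation}
\end{theorem}

\begin{proof}
Edges of one part occupy different rows of $\bm B_k(\bm z)$. By Lemma~\ref{lem:share}, a vector $\bm z$ therefore extends to a solution of \eqref{lmi} if and only if
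\begin{equation}\label{parts}
\sum_{e\in E_k}w_ez_e^2\,\bm d_e\bm d_e^\top\preceq\sum_{e\in E_k}w_e\,\bm d_e\bm d_e^\top\qquad(k=1,\dots,J).
\end{equation}
Every $\bm z$ in the box satisfies \eqref{parts}, so every point of $\SC(G,\bm w)$ is an output. Conversely, summing \eqref{parts} over $k$ gives \eqref{spectral}. By Lemma~\ref{lem:spectral}, every output lies in $\SC(G,\bm w)$.

The matrices of the form \eqref{lmi} make up an affine subspace. Each $z_e$ is a fixed multiple of one of their entries, so the output is a linear function of the matrix. This is a lift whose order is the right side of \eqref{order}.
\end{proof}

\section{Order of the Formulation}\label{sec:order}

The bound \eqref{order} does not involve the weights. It remains to choose the partition.

\begin{theorem}[Arbitrary fusion graphs]\label{thm:main}
For every graph $G$ with $N$ vertices and $M$ edges, and all positive weights $\bm w$,
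\[
\sxc(\SC(G,\bm w))\le9\big(N+N^{2/3}M^{1/3}\big)=O(N^{4/3}).
\]
\end{theorem}

\begin{proof}
Let $\kappa=\lceil(M/N)^{1/3}\rceil$, so that $1\le\kappa\le N$. Split $V$ into $\kappa$ classes of size at most $\lceil N/\kappa\rceil\le2N/\kappa$. Sort the edges by the classes of their two ends. This gives at most $\kappa(\kappa+1)/2\le\kappa^2$ sets.

Cut each set into parts of $R=\lceil M/\kappa^2\rceil$ edges and at most one smaller part. There are at most $M/R+\kappa^2\le2\kappa^2$ parts, and each meets at most $4N/\kappa$ vertices. By \eqref{order},
\[
\sxc(\SC(G,\bm w))\le\frac{M}{\kappa^2}+1+8\kappa N\le9N^{2/3}M^{1/3}+8N+1.\qedhere
\]
\end{proof}

For processing times $p_1,\dots,p_N>0$, the \emph{completion time polytope} is the convex hull, over all orderings of the jobs, of the vectors $\bm c$ with $c_a=p_a+\sum_{b\text{ before }a}p_b$.

\begin{corollary}\label{cor:model}
\begin{itemize}
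\item[{\rm(i)}] For every fusion graph and all weights, the constraint $\bm s\in\SC(G,\bm w)$ in \eqref{dual} can be written as one linear matrix inequality of order $O(n^{8/3})$, with auxiliary variables.
\item[{\rm(ii)}] Every completion time polytope on $N$ jobs has a semidefinite lift of order $O(N^{4/3})$.
\end{itemize}
\end{corollary}

\begin{proof}
Part (i) is Theorem~\ref{thm:main} with $N=n(n-1)/2$.

For (ii), let $z_{ab}=1$ if $b$ comes before $a$, and $z_{ab}=-1$ otherwise. Then
\[
p_ac_a=p_a^2+\tfrac12\sum_{b\ne a}p_ap_b(1+z_{ab}).
\]
Take the complete graph with $w_{ab}=p_ap_b/2$. Each vertex of $\SC(G,\bm w)$ maximizes a linear function with distinct coefficients, so it comes from the signs of an ordering. Hence the scaling $\Diag(\bm p)$ maps the polytope onto a translate of $\SC(G,\bm w)$.
\end{proof}

In two cases of interest the construction has optimal order, up to a constant. For $n\ge3$, let $G_n$ be the fusion graph that joins two off-diagonal entries whenever they share an index. It penalizes all differences $X_{ij}-X_{ik}$ with $i,j,k$ distinct. It has $N=n(n-1)/2$ vertices and $M=(n-2)N$ edges.

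\begin{theorem}[Fusion along rows and columns]\label{thm:rows}
For all positive weights, $N\le\sxc(\SC(G_n,\bm w))\le3N$.
\end{theorem}

\begin{proof}
Partition the edges by the shared index. Each of the $n$ parts is a clique on $n-1$ vertices, so \eqref{order} gives $\binom{n-1}{2}+n(n-1)\le3N$. Since $G_n$ is connected, the zonotope has dimension $N-1$, and \eqref{dim} gives the lower bound.
\end{proof}

For $\bm a\in\R^N$, let $\Pi(\bm a)$ be the convex hull of all permutations of $\bm a$.

\begin{theorem}[Permutahedra with repeated values]\label{thm:perm}
If $\bm a$ has $d+1\ge2$ distinct values, then
\[
N\le\sxc(\Pi(\bm a))\le N+2d\lceil\sqrt N\rceil.
\]
In particular, for every square $N\ge4$, some polytope with at least $(\sqrt N/\mathrm e)^N$ vertices has a semidefinite lift of order at most $3N$.
\end{theorem}

\begin{proof}
The lower bound is \eqref{dim}. For the upper bound, sort $\bm a$ in nonincreasing order. Let $k_1<\dots<k_d$ be the positions at which it drops, and put $g_l=a_{k_l}-a_{k_l+1}>0$. Summation by parts shows that the two sides of
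\[
\Pi(\bm a)=a_N\bm 1+\sum_{l=1}^dg_l\,\big\{\bm u\in[0,1]^N\mid\bm 1^\top\bm u=k_l\big\}
\]
have the same support function, so they are equal.

Take the complete bipartite graph with sides $\{1,\dots,N\}$ and $\{1',\dots,d'\}$, and give the edge $il'$ the weight $g_l/2$. With $u_{il}=(1+z_{il'})/2\in[0,1]$, the points of its zonotope have coordinates
\[
s_i=\sum_lg_l\Big(u_{il}-\frac12\Big),\qquad s_{l'}=g_l\Big(\frac N2-\sum_iu_{il}\Big).
\]
Thus $\Pi(\bm a)$ is an affine image of the section given by $s_{l'}=g_l(N/2-k_l)$ for all $l$.

Let $\nu=\lceil\sqrt N\rceil$. Split $\{1,\dots,N\}$ into at most $\nu$ classes of size at most $\nu$, and let the edges that meet one class form a part. Then \eqref{order} gives the bound $\nu d+(N+\nu d)$.

For the last claim, let $N=\nu^2$ and let $\bm a$ take $\nu$ values, each $\nu$ times. The number of vertices is $N!/(\nu!)^\nu\ge(N/\mathrm e)^N/\nu^N$.
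\end{proof}

A polytope with a linear lift of size $r$ has at most $2^r$ vertices \cite{Goemans}. For semidefinite lifts of order $r$, the general upper bound is $2^{O(r^2)}$ \cite{FS,GPT}, and Bhardwaj~\cite{Bhardwaj} recently refined it in terms of ranks. Theorem~\ref{thm:perm} shows that this bound cannot be lowered to $2^{O(r)}$.

The method also applies to penalties on groups of entries. Let $\mathcal H$ be a family of $M$ nonempty subsets of $V$, with weights $w_H>0$. Let $\Delta_H$ be the convex hull of $\{\bm e_a\mid a\in H\}$. The polytope $P=\sum_Hw_H\Delta_H$ has the support function $\sum_Hw_H\max_{a\in H}x_a$.

\begin{theorem}[Groups of entries]\label{thm:groups}
The polytope $P$ satisfies $\sxc(P)\le2\sqrt{NM}+N+1$.
\end{theorem}

\begin{proof}
Split $\mathcal H$ into $\lceil M/R\rceil$ parts $\mathcal H_k$, each with at most $R=\lceil\sqrt{NM}\rceil$ sets. Use variables $\bm u_H\in\R^V$ that vanish outside $H$ and satisfy $u_H(V)=1$, with no sign constraints. In \eqref{lmi}, let $\bm B_k$ have the rows $\sqrt{w_H}\,\bm u_H^\top$ for $H\in\mathcal H_k$, padded with zero rows. Let $\bm L_k=\Diag(\sum_{H\in\mathcal H_k}w_H\bm u_H)$, and output $\bm s=\sum_Hw_H\bm u_H$. The order is $R+N\lceil M/R\rceil\le2\sqrt{NM}+N+1$.

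If $\bm u_H\in\Delta_H$, then $\bm u_H\bm u_H^\top\preceq\Diag(\bm u_H)$ by Jensen's inequality. By Lemma~\ref{lem:share}, every point of $P$ is an output.

Conversely, that lemma shows that every solution satisfies $\sum_Hw_Hu_H(U)^2\le s(U)$ for all $U\subseteq V$. Put $c(U)=\sum_{H\cap U\ne\emptyset}w_H$. Then
\[
s(U)\le\sum_{H\cap U\ne\emptyset}w_H\frac{1+u_H(U)^2}{2}\le\frac{c(U)+s(U)}{2}.
\]
So $s(U)\le c(U)$, and also $s(V)=c(V)$. Shifting $\bm x$ and integrating over its level sets, as in Lemma~\ref{lem:cut}, gives $\bm s^\top\bm x\le\sum_Hw_H\max_{a\in H}x_a$ for every $\bm x$. Hence $\bm s\in P$.
\end{proof}

\section{Comparison with Linear Formulations}\label{sec:lp}

This section verifies that the savings above need the semidefinite cone. The earlier sections do not depend on it. We use weights of widely separated sizes, together with the following variant of Kraft's inequality.

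Fix $\Lambda\ge1$ and a function $F:\{0,1\}^p\to\R_+$. Call a position $u$ \emph{marked} for $\xi\in\{0,1\}^p$ if every $\xi'$ that agrees with $\xi$ before position $u$ satisfies
\[
F(\xi')\le\Lambda F(\xi),\qquad\text{and}\qquad F(\xi')<F(\xi)/\Lambda\ \text{ if }\xi'_u\ne\xi_u.
\]

\begin{lemma}\label{lem:marks}
For $m\ge1$, a uniformly random $\xi$ has at least $m$ marked positions with probability at most $p2^{-m}$.
\end{lemma}

\begin{proof}
Fix $u$ and a prefix $\sigma\in\{0,1\}^{u-1}$. Let $F_\sigma$ be the maximum of $F$ over the extensions of $\sigma$. Let $Y$ be the set of extensions with $F\ge F_\sigma/\Lambda$.

Suppose that $\xi$ extends $\sigma$ and has at least $m$ marks, the first of them at $u$. Then $\xi\in Y$. Moreover, no element of $Y$ first differs from $\xi$ at a marked position, since it would have $F<F(\xi)/\Lambda\le F_\sigma/\Lambda$.

Generate an element of $Y$ bit by bit, each time choosing uniformly among the bits that can be completed within $Y$. Along $\xi$, at least $m$ choices are forced. So $\xi$ is generated with probability at least $2^m2^{-(p-u+1)}$. Such strings therefore make up at most a fraction $2^{-m}$ of the extensions of $\sigma$. Average over $\sigma$ and sum over $u$.
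\end{proof}

\begin{lemma}\label{lem:lp}
Every graph $G$ has positive rational weights, of bit length polynomial in $N$, such that $\xc(\SC(G,\bm w))\ge M/(8\log_2N)$.
\end{lemma}

\begin{proof}
Split $V$ into $\{\alpha_1,\dots,\alpha_p\}$ and $\{\beta_1,\dots,\beta_q\}$ so that at least $M/2$ edges cross. Put $\Lambda=2M^2$ and $\varepsilon=1/(5M^4)$, so that $\Lambda^2\varepsilon<1$. Give an edge the weight $\varepsilon^u$, where $u$ is the largest index such that $\alpha_u$ is one of its ends. Use $u=0$ if there is no such index.

Let $r=\xc(\SC(G,\bm w))$. The box shows that $r\le2M$. By the factorization theorem of Yannakakis~\cite{Yannakakis}, there are nonnegative functions $\varphi_k,\psi_k$ with
\begin{equation}\label{factor}
h(\bm x)-\bm s^\top\bm x=\sum_{k=1}^r\varphi_k(\bm s)\psi_k(\bm x)\qquad(\bm s\in\SC(G,\bm w),\ \bm x\in\R^V).
\end{equation}
Indeed, take for $\varphi(\bm s)$ a preimage of $\bm s$ in the lift, and for $\psi(\bm x)$ an optimal dual slack vector for the objective $\bm x$.

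\emph{Test vectors.} For $0\le t<q$ and $\xi\in\{0,1\}^p$, let $\bm x(t,\xi)$ have the value $\xi_u$ at $\alpha_u$, the value $1$ at $\beta_1,\dots,\beta_t$, and $0$ elsewhere. Write $\psi_k(t,\xi)$ for $\psi_k(\bm x(t,\xi))$.

For $1\le u\le p$, $\sigma\in\{0,1\}^{u-1}$ and $1\le j\le q$, order $V$ as follows. First come the $\alpha_v$ with $v<u$ and $\sigma_v=1$. Then come
\[
\beta_1,\dots,\beta_j,\ \alpha_u,\ \beta_{j+1},\dots,\beta_q,
\]
and then the remaining vertices. Let $\bm s(\sigma,j)\in\SC(G,\bm w)$ be the sum of $w_{ab}(\bm e_a-\bm e_b)$ over all edges, with $a$ the earlier end.

The slack \eqref{factor} of $\bm s(\sigma,j)$ and $\bm x(t,\xi)$ is twice the weight of the edges whose earlier end has value $0$ and whose later end has value $1$. Suppose that $\xi$ extends $\sigma$. Then each such edge is either of the form $\alpha_u\beta_i$ or has an end $\alpha_v$ with $v>u$. Therefore the slack is
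\begin{itemize}
\item[(a)] always at most $2M\varepsilon^u$;
\item[(b)] at most $2M\varepsilon^{u+1}$ if $\xi_u=1$ and $t\ge j$, or if $\xi_u=0$ and $t\le j$;
\item[(c)] at least $2\varepsilon^u$ if $\xi_u=1$, $t=j-1$ and $\alpha_u\beta_j\in E$.
\end{itemize}

\emph{Assigning terms.} Call $(u,j)$ \emph{critical} for $\xi$ if $\xi_u=1$ and $\alpha_u\beta_j\in E$. Let $\sigma$ be the prefix of $\xi$ of length $u-1$. By (c), we can assign to this pair an index $k$ with
\[
\varphi_k(\bm s(\sigma,j))\,\psi_k(j-1,\xi)\ge2\varepsilon^u/r\ge\varepsilon^u/M.
\]
In particular $\psi_k(j-1,\xi)>0$. Comparison with (a) and (b) gives, for every extension $\xi'$ of $\sigma$,
\begin{align}
\psi_k(t,\xi')&\le\Lambda\,\psi_k(j-1,\xi)&&\text{for all }t,\label{big}\\
\psi_k(t,\xi')&\le\Lambda\varepsilon\,\psi_k(j-1,\xi)&&\text{if }\xi'_u=1,\ t\ge j,\text{ or }\xi'_u=0,\ t\le j.\label{small}
\end{align}

\emph{Counting.} Fix $\xi$ and $k$. Two critical pairs $(u,j)$ and $(u,j')$ with $j<j'$ cannot both be assigned $k$. Otherwise \eqref{big} for $j'$ and \eqref{small} for $j$ would give
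\[
\psi_k(j-1,\xi)\le\Lambda\psi_k(j'-1,\xi)\le\Lambda^2\varepsilon\,\psi_k(j-1,\xi),
\]
which is impossible.

Let $t^*$ maximize $\psi_k(\cdot,\xi)$. If $(u,j)$ is assigned $k$, then \eqref{small} forces $t^*<j$. Inequalities \eqref{big} and \eqref{small} now show that $u$ is marked for $\xi$ with respect to $F=\psi_k(t^*,\cdot)$.

Choose $\xi$ uniformly at random. By Lemma~\ref{lem:marks} and a union bound over the $q$ values of $t^*$, at least $m$ pairs are assigned $k$ with probability at most $pq2^{-m}$. The expected number of pairs assigned $k$ is thus at most $\log_2(pq)+2\le2\log_2N$. The expected number of critical pairs is at least $M/4$. Hence $M/4\le2r\log_2N$.
\end{proof}

\begin{corollary}\label{cor:gap}
For the complete graphs and for the graphs $G_n$, there are weights such that the zonotope has a semidefinite lift of order $r$, while all its linear lifts have size $\Omega(r^{3/2}/\log r)$.
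\end{corollary}

\begin{proof}
Combine Lemma~\ref{lem:lp} with Theorems~\ref{thm:main} and~\ref{thm:rows}. In both cases $N\le r=O(M^{2/3})$.
\end{proof}

Table~\ref{table} collects the bounds.

\begin{table}[ht]\centering
\caption{Sizes of lifts. In the first two rows, the semidefinite bound holds for all weights and the linear bound for suitable weights.}\label{table}
\begin{tabular}{@{}lcc@{}}\toprule
Polytope&Semidefinite&Linear\\\midrule
All-pairs fusion&$O(N^{4/3})$&$\Omega(N^2/\log N)$\\
Fusion along rows and columns&$\Theta(N)$&$\Omega(N^{3/2}/\log N)$\\
$\Pi(\bm a)$ with $\sqrt N$ equally frequent values&$\Theta(N)$&$\Omega(N\log N)$\\\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conc}

The box constraints of a fusion penalty can be relaxed to Laplacian inequalities without changing the dual feasible set. Letting these inequalities share one identity block gives an exact lift of order $O(N^{4/3})$ for every graph and all weights. The result concerns the order of the cone. It does not reduce the number of scalar variables, and we do not claim a faster algorithm for \eqref{primal}.

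Two questions remain open. The first is whether the exponent $4/3$ is optimal. It is optimal for Formulation~\ref{form}: with $R=\max_k|E_k|$ we have $|V_k|\ge|E_k|/\sqrt R$, so the order is at least $R+M/\sqrt R\ge M^{2/3}$. For arbitrary semidefinite lifts we have no superlinear lower bound. The second is whether the permutahedron with $N$ distinct values, which is the set used in \cite{NLY}, has a semidefinite lift of order $o(N\log N)$.

\end{document}
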